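# An Interior Point Algorithm for Nonmonotone Semidefinite Complementarity Problems of Finite Handicap

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tapia and Potra based their superlinear convergence theory on an angle condition for scaled Newton directions. We carry this condition over to semidefinite linear complementarity problems and show that it is equivalent to an inequality for the complex eigenvalues of a matrix product, with a parameter κ called the handicap. Unlike the Cartesian $P_*(\kappa)$ class, the resulting class contains nonmonotone problems with a single semidefinite block. It contains every problem whose solution is unique for all right-hand sides and depends on them in a Lipschitz way, and we characterize these problems as well.

For matrices of order $n$, our algorithm starts from a well-centered feasible point and reduces the gap by a factor $\epsilon$ in $O(\sqrt n\,(1+\kappa)^{2/3}\log(1/\epsilon))$ steps, without knowing κ. Each step solves exactly either a linear system or a subproblem of trust-region type. If a strictly complementary solution exists, the gap converges Q-superlinearly.

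**Keywords:** Interior point algorithms, Semidefinite complementarity problems, Sufficient matrices, Iteration complexity, Q-superlinear convergence.

## 1 Introduction

Let $\mathbf S$ be the space of real symmetric matrices of order $n$ with a fixed block diagonal pattern. We study the system

$$MX+NY=H,\qquad XY=0,\qquad X,Y\succeq0, \tag{1.1}$$

where $X,Y,H\in\mathbf S$ and $M,N$ are linear maps of $\mathbf S$ into itself. A positive semidefinite pair is *feasible* if it satisfies the first equation and *complementary* if it satisfies the second. Put

$$T(U,V)=MU+NV,\qquad \mathcal L=\ker T .$$

The problem is *monotone* if $\operatorname{tr}UV\ge0$ on $\mathcal L$. This is so for the optimality conditions of linear and convex quadratic semidefinite programs.

When all blocks have order one, (1.1) is the general problem of Zhang, Tapia and Potra [19]. In place of monotonicity, Assumption (iv) of their main theorem asks that the iterates eventually satisfy

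$$\Delta x^T\Delta y\ \ge\ -\frac\rho2\left(\Delta x^TX^{-1}Y\Delta x+\Delta y^TXY^{-1}\Delta y\right) \tag{1.2}$$

for some $\rho<1$. Later work on nonmonotone problems adopted instead the $P_*(\kappa)$ condition of Kojima, Megiddo, Noma and Yoshise [8]:

$$u^Tv\ \ge\ -4\kappa\sum_i\max(u_iv_i,0)\quad\text{on }\mathcal L. \tag{1.3}$$

The classical bound under (1.3) is $O(\sqrt n(1+\kappa))$ Newton steps to halve the gap. Ma, Végh and Vladu [12] recently improved it to $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$.

For matrices, the monotone theory goes back to Kojima, Shindoh and Hara [9]. Its usual extension is the Cartesian $P_*(\kappa)$ condition [1, 11], which replaces the products $u_iv_i$ in (1.3) by inner products of blocks. For a single block this condition is just monotonicity. Chua and Yi [2] proved global convergence of a continuation method under a uniform nonsingularity assumption. We know of no interior point iteration bound for nonmonotone problems with a single block.

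Condition (1.2), in contrast to (1.3), does not refer to individual components, so it makes sense for matrices. Starting from this observation, we obtain the following results.

1. Imposed on $\mathcal L$ for all scalings, (1.2) is equivalent to an inequality for the eigenvalues of $UV$ (Theorem 2.1). It holds exactly when full Newton steps stay in the cone throughout a neighborhood of the central path whose width does not depend on $H$ (Proposition 3.1).

2. Problem (1.1) has a unique solution, Lipschitz in $H$, if and only if $UV$ has an eigenvalue outside $(-\infty,0]$ for every nonzero $(U,V)\in\mathcal L$. All such problems have finite handicap (Theorem 2.2).

3. From a well-centered feasible point, $O(\sqrt n(1+\kappa)^{2/3})$ steps suffice per halving of the gap (Theorem 4.1). For the problems in item 2, no starting point has to be supplied (Corollary 4.1).

4. If a strictly complementary solution exists, the iterates of the same algorithm converge and the gap converges Q-superlinearly (Theorem 5.1).

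Item 2 is a semidefinite counterpart of the P-matrix theorem of Samelson, Thrall and Wesler [17]. Earlier criteria involve the commutativity of pairs of solutions [4] or properties of a nonsmooth normal map [16]. For diagonal problems, the bound in item 3 is smaller than that of [12] when $1\ll\kappa\ll n^{15/4}$, although our steps cost more than theirs.

We write $\langle U,V\rangle=\operatorname{tr}UV$. The Frobenius norm of a matrix or a pair is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The positive and negative parts of $U$ are $U_\pm$, so that $U=U_+-U_-$ and $|U|=U_++U_-$. A *scaling* is a nonsingular matrix $G$ with the block pattern of $\mathbf S$. It acts on a pair $z=(U,V)$ by

$$z_G=(U_G,V_G)=(G^{-1}UG^{-T},\ G^TVG).$$

The letters $U,X$ always denote first members of pairs, and $V,Y$ second members. Scalings preserve semidefiniteness, complementarity and the eigenvalues of $UV$.

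Section 2 develops the problem class and Section 3 states the algorithm. Its complexity and its rate of convergence are treated in Sections 4 and 5. Section 6 lists some open questions.

## 2 The Problem Class

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $UV$, which may be complex, and define

$$\psi(U,V)=\frac12\sum_i\left(|\lambda_i|+\operatorname{Re}\lambda_i\right).$$

This function is continuous and nonnegative. It vanishes exactly when all the $\lambda_i$ lie in $(-\infty,0]$.

**Theorem 2.1** *Let $\kappa\ge0$, $\chi=1+2\kappa$ and $\rho=2\kappa/\chi$. The following are equivalent.*

(a) *$\langle U,V\rangle\ge-4\kappa\,\psi(U,V)$ for all $(U,V)\in\mathcal L$.*

(b) *$\langle U,V\rangle\ge-\frac\rho2\|z_G\|^2$ for all $z=(U,V)\in\mathcal L$ and all scalings $G$.*

(c) *$\|z_G\|^2\le\chi\,\|U_G+V_G\|^2$ for all $z=(U,V)\in\mathcal L$ and all scalings $G$.*

(d) *Whenever $(X,Y)$ and $(X',Y')$ are feasible for the same right-hand side,*

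$$\langle X,Y'\rangle+\langle X',Y\rangle\le(1+4\kappa)\left(\langle X,Y\rangle+\langle X',Y'\rangle\right).$$

When these conditions hold, we say that $(M,N)$ has *handicap at most κ*. The symbol $\chi$ will always mean $1+2\kappa$.

For diagonal matrices, (a) is (1.3) and (b) is the uniform version of (1.2). In that case (c) is closely related to the norm characterization of the handicap in [12, Theorem 1.1]. On each block we have $\psi(U,V)\ge\max(\langle U,V\rangle,0)$, so every Cartesian $P_*(\kappa)$ problem satisfies (a).

The theorem rests on two formulas for $\psi$.

**Lemma 2.1** *For all $U,V\in\mathbf S$,*

$$\psi(U,V)=\frac14\inf_G\|U_G+V_G\|^2=\inf\left\{\langle X,Y\rangle+\langle X',Y'\rangle\right\},$$

*where the last infimum is over positive semidefinite $X,X',Y,Y'\in\mathbf S$ with $X-X'=U$ and $Y-Y'=V$.*

**Proof:** For the first equality we use the minimal vector argument of Kempf and Ness [7]. Let $(U_0,V_0)$ have least norm in the closure of the set $\{(U_G,V_G)\}$. This closure is invariant under scalings, and $U_0V_0$ has the same eigenvalues as $UV$.

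Differentiating the squared norm along $G=\exp(tR)$ gives $\operatorname{tr}R(V_0^2-U_0^2)=0$ for all $R\in\mathbf S$. Hence $U_0^2=V_0^2$. The matrix $C=U_0V_0$ then satisfies $CC^T=C^TC=U_0^4$. It is therefore normal, and $\sum|\lambda_i|=\operatorname{tr}U_0^2$. Thus

$$\inf_G\left(\|U_G\|^2+\|V_G\|^2\right)=2\sum_i|\lambda_i|.$$

Adding $2\langle U,V\rangle=2\sum\operatorname{Re}\lambda_i$ proves the first equality.

Next, every pair satisfies

$$\langle U_+,V_+\rangle+\langle U_-,V_-\rangle=\tfrac12\left(\langle|U|,|V|\rangle+\langle U,V\rangle\right)\le\tfrac14\|U+V\|^2 .$$

Apply this to $(U_G,V_G)$ and undo the scaling. It follows that the last infimum in the lemma is at most $\psi(U,V)$.

For the reverse inequality take any admissible $X,X',Y,Y'$. By adding $\epsilon I$ to all four and letting $\epsilon\to0$, we may assume that they are positive definite. After a scaling, given by (3.1) below, we may also assume $X+X'=Y+Y'$. Then $X-Y'=Y-X'=\frac12(U+V)$, and

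$$\begin{aligned}\psi(U,V)&\le\tfrac14\|U+V\|^2=\langle X-Y',\,Y-X'\rangle\\&=\langle X,Y\rangle+\langle X',Y'\rangle-\langle X,X'\rangle-\langle Y,Y'\rangle .\end{aligned}$$

The last two inner products are nonnegative. □

**Proof of Theorem 2.1:** Since $\|U_G+V_G\|^2=\|z_G\|^2+2\langle U,V\rangle$, both (b) and (c) are rearrangements of

$$\langle U,V\rangle\ge-\kappa\|U_G+V_G\|^2 .$$

By the first formula of Lemma 2.1, this holds for all $G$ exactly when (a) does. The inequality in (d) can be written as

$$\langle X-X',Y-Y'\rangle\ge-4\kappa\left(\langle X,Y\rangle+\langle X',Y'\rangle\right).$$

By the second formula, (d) too is equivalent to (a). □

Call $(M,N)$ *well posed* if (1.1) has exactly one solution for every $H$ and this solution is a Lipschitz function of $H$. If $\Lambda$ is the Lipschitz constant, the *condition number* is $\Gamma=\Lambda\|T\|\ge1$, where $\|T\|$ is the operator norm.

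**Theorem 2.2** *The pair $(M,N)$ is well posed if and only if $UV$ has an eigenvalue outside $(-\infty,0]$ for every nonzero $(U,V)\in\mathcal L$. In that case*

$$\|z\|^2\le2(1+\Gamma^2)\,\psi(z)\quad\text{for all }z\in\mathcal L, \tag{2.1}$$

*and the handicap is at most $(1+\Gamma^2)/4$.*

**Proof:** Suppose that the eigenvalue condition holds. The closed cone $\{\psi=0\}$ then meets $\mathcal L$ only at the origin. By compactness, $\|z\|\le\Lambda\|Tz\|$ on this cone for some $\Lambda$. By Lemma 2.1, the cone contains every difference of two complementary pairs. This gives uniqueness and the Lipschitz bound.

It also shows that the continuous map $F(Z)=T(Z_+,Z_-)$ of $\mathbf S$ into itself satisfies $\|Z-Z'\|\le\sqrt2\Lambda\|F(Z)-F(Z')\|$. The image of $F$ is therefore closed, and it is open by invariance of domain. So $F$ is onto, and a solution exists for every $H$.

Conversely, let $(M,N)$ be well posed. Fix $z=(U,V)\in\mathcal L$ and a scaling $G$. Let $z'$ be the orthogonal projection of $z$ onto the kernel of the map $(U,V)\mapsto U_G+V_G$. The adjoint of this map sends $R$ to $(G^{-T}RG^{-1},GRG^T)$. The two members of this pair have inner product $\|R\|^2$, so its squared norm is at least $2\|R\|^2$. Consequently

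$$\|z-z'\|^2\le\tfrac12\|U_G+V_G\|^2 .$$

Now $z'_G$ has the form $(Z,-Z)=(Z_+,Z_-)-(Z_-,Z_+)$. Hence $z'$ is a difference of two complementary pairs, and

$$\|z'\|\le\Lambda\|Tz'\|=\Lambda\|T(z'-z)\|\le\Gamma\|z-z'\|.$$

It follows that $\|z\|^2\le\frac12(1+\Gamma^2)\|U_G+V_G\|^2$. Taking the infimum over $G$ gives (2.1), and with it the eigenvalue condition. Finally, $\langle U,V\rangle\ge-\frac12\|z\|^2\ge-(1+\Gamma^2)\psi(z)$. □

**Example.** Take a single block, $MX=AXA^T$ and $NY=-Y$, where $A+A^T\succ0$. Unique solvability is known for this operator [5]. We check that it is well posed.

Given $U\ne0$, choose an orthonormal basis in which $U=U_1\oplus0$ with $U_1$ nonsingular. Let $A_1$ be the corresponding leading block of $A$. The eigenvalues of the nonsingular matrix $U_1A_1U_1A_1^T$ are eigenvalues of $UV$. Suppose that $-\lambda^2$ is one of them, with $\lambda>0$ and real eigenvector $p$, and put $q=U_1A_1^Tp/\lambda$. Then $A_1^Tp=\lambda U_1^{-1}q$ and $A_1q=-\lambda U_1^{-1}p$. This gives $p^TA_1p+q^TA_1q=0$, which is impossible.

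If $A$ is the plane rotation by $\vartheta\in(\pi/4,\pi/2)$ and $U=\operatorname{diag}(1,-1)$, then $UV$ has the eigenvalues $e^{\pm2i\vartheta}$. Both have negative real part. The problem is thus neither monotone nor Cartesian $P_*(\kappa)$, under any scaling. The criterion of Theorem 2.2 is an open condition, so all nearby operators are also well posed and nonmonotone.

## 3 Algorithm

For a positive definite pair $z=(X,Y)$, the unique $W\succ0$ with $WYW=X$ is

$$W=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}. \tag{3.1}$$

We have $X_G=Y_G$ exactly when $GG^T=W$. We then say that $G$ *balances* $z$, and we denote the common value by $S$. Two balancing scalings differ by an orthogonal factor, which affects none of the steps and norms below. Proximity to the central path is measured by

$$\delta(z,\mu)=\|S^2/\mu-I\|=\left(\operatorname{tr}\left[(XY/\mu-I)^2\right]\right)^{1/2}.$$

The algorithm uses two kinds of steps. The first is the perturbed Newton direction of Nesterov and Todd [15], defined by

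$$\Delta z=(\Delta X,\Delta Y)\in\mathcal L,\qquad\Delta X_G+\Delta Y_G=\sigma\mu S^{-1}-S. \tag{3.2}$$

With it we associate the number $\omega=\|\Delta X_G\Delta Y_G\|/\mu$.

The second is the *regularized step*. Balance $z$ and divide by $\sqrt\mu$, so that $z=(S,S)$ and $\mu=1$. For $D=(U,V)$ in the scaled subspace $\mathcal L_G$, define

$$f(D)=\operatorname{tr}\left[\big((S+U)(S+V)-I\big)^2\right],\qquad s(D)=\left(\|U+V\|^2+\|D\|^4\right)^{1/2}.$$

Let $q$ consist of the terms of degree at most two in the quartic polynomial $f$. The regularized step moves to $(S+U,S+V)$, transformed back to the original coordinates, where $D$ is a global minimizer of

$$m(D)=q(D)+4s(D)^2,\qquad D\in\mathcal L_G. \tag{3.3}$$

The function $m$ is a quadratic plus $4\|D\|^4$. Like a trust-region subproblem, (3.3) reduces to a symmetric eigenvalue decomposition and one scalar equation, even when the quadratic is indefinite [3].

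A *correction* computes both the regularized step and the full Newton step with $\sigma=1$. It takes the Newton point if that point is positive definite and has the smaller value of $\delta$. Otherwise it takes the regularized point.

Let $\gamma=1/(10\sqrt n)$. Let $\tau_k=1/(8k)$ when $k$ is a power of two, and $\tau_k=1/8$ otherwise.

**Algorithm 1** *Start from a feasible, positive definite $z_0$ and $\mu_0>0$ with $\delta(z_0,\mu_0)\le1/8$. Iteration $k=0,1,2,\dots$ is as follows.*

(1) *Solve (3.2) at $(z_k,\mu_k)$ with $\sigma=0$, obtaining $\Delta z_k$ and $\omega_k$. If $\omega_k=0$, return $z_k+\Delta z_k$.*

(2) *Find $\alpha_k\in(0,1)$ from*

$$\frac{\omega_k\alpha_k^2}{1-\alpha_k}=\frac18\min\{1,\omega_k^{3/5}\}. \tag{3.4}$$

(3) *If $\alpha_k\ge\gamma$, set $z=z_k+\alpha_k\Delta z_k$ and $\mu_{k+1}=(1-\alpha_k)\mu_k$. Otherwise set $z=z_k$ and $\mu_{k+1}=(1-\gamma)\mu_k$.*

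(4) *Correct $z$ with $\mu=\mu_{k+1}$, at least once, until $\delta(z,\mu_{k+1})\le\tau_{k+1}$. Call the result $z_{k+1}$.*

The alternation of predictor and corrector follows Mizuno, Todd and Ye [13]. The width of our neighborhood does not depend on κ, and κ is not an input. The occasional smaller tolerance serves only to start the superlinear phase.

Under a finite handicap the Newton direction is well defined. Indeed, the map $z\mapsto U_G+V_G$ is injective on $\mathcal L$ by Theorem 2.1(c), and $\dim\mathcal L\ge\dim\mathbf S$. The usual estimates also carry over.

**Lemma 3.1** *Let the handicap be at most κ, and let $\delta=\delta(z,\mu)\le1/4$.*

(i) *Let $\sigma=0$ and $0\le\alpha<1$. If $\bar\delta=\delta+\omega\alpha^2/(1-\alpha)<1$, then $z+\alpha\Delta z$ is positive definite and $\delta(z+\alpha\Delta z,(1-\alpha)\mu)\le\bar\delta$.*

(ii) *Let $\sigma=1$. If $\chi\delta^2<1$, then $z+\Delta z$ is positive definite and $\delta(z+\Delta z,\mu)\le\chi\delta^2$.*

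**Proof:** Put $C_\alpha=(S+\alpha\Delta X_G)(S+\alpha\Delta Y_G)$ and $\mu_\alpha=(1-\alpha+\alpha\sigma)\mu$. By (3.2), the symmetric part of $C_\alpha-\mu_\alpha I$ equals that of

$$(1-\alpha)(S^2-\mu I)+\alpha^2\Delta X_G\Delta Y_G .$$

Its norm is thus at most $\mu\left((1-\alpha)\delta+\alpha^2\omega\right)$.

As long as this bound is less than $\mu_\alpha$, the matrix $C_\alpha$ has a positive definite symmetric part. Neither of its factors can then be singular, so by continuity both remain positive definite. Moreover, for any real matrix $C$, the trace of $C^2$ is at most the squared norm of the symmetric part of $C$. This proves (i). It also proves (ii), because for $\sigma=1$ Theorem 2.1(c) gives

$$\omega\le\frac{\|\Delta z_G\|^2}{2\mu}\le\frac{\chi\|\mu S^{-1}-S\|^2}{2\mu}\le\frac{\chi\delta^2}{2(1-\delta)}\le\chi\delta^2.\qquad\square$$

No larger class of pairs admits an estimate like (ii).

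**Proposition 3.1** *The handicap is finite if and only if there is a $\beta\in(0,1)$ with the following property. At every positive definite $z$ with $\delta(z,1)\le\beta$, system (3.2) with $\sigma=\mu=1$ has a unique solution, and $z+\Delta z$ is positive semidefinite.*

**Proof:** Lemma 3.1(ii) gives one implication. For the other, fix a scaling $G$ and an $R\in\mathbf S$ with $\|R\|=\beta/2$. Put $S=\frac12\left((R^2+4I)^{1/2}-R\right)$. Then $S^{-1}-S=R$, $\|S\|_2\le3/2$ and $\|S^2-I\|=\|SR\|\le\beta$.

Apply the hypothesis to the pair with $X_G=Y_G=S$. It says that exactly one $(U,V)\in\mathcal L$ satisfies $U_G+V_G=R$, and that $U_G,V_G\succeq-S$. Hence also $U_G,V_G\preceq R+S$, and both matrices have spectral norm at most 2. By homogeneity, Theorem 2.1(c) holds with $\chi=32n/\beta^2$. □

## 4 Complexity

We count each solution of (3.2) or (3.3) as one step, and we assume exact arithmetic.

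**Theorem 4.1** *Let the handicap be at most κ. Then Algorithm 1 is well defined. Either it returns a solution of (1.1), or its iterates are bounded and all their limit points are solutions. For $0<\epsilon\le1/2$, it returns a solution or reaches $\langle X_k,Y_k\rangle\le\epsilon\langle X_0,Y_0\rangle$ within*

$$O\left(\sqrt n\,(1+\kappa)^{2/3}\log(1/\epsilon)\right)$$

*steps. The implied constant is absolute.*

Lemma 3.1 guarantees progress for Newton's method only when $\delta<1/\chi$. The regularized step covers the distance from $\delta=1/4$ to that region. Trust-region subproblems were used in an interior point method for nonconvex problems by Ye [18]. From Nesterov and Polyak [14] we take the idea of bounding the decrease in terms of the derivative at the new point. The exponent $2/3$ comes from the fact that the cubic part of $f$ vanishes when $U+V=0$.

**Lemma 4.1** *Let the handicap be at most κ, and let $\delta=\delta(z,\mu)\le1/4$. The regularized step produces a positive definite pair, whose proximity $\delta_+$ satisfies*

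$$\delta^2-\delta_+^2\ \ge\ c\,\min\left\{\delta_+^2,\ (\delta_+^2/\chi)^{2/3}\right\} \tag{4.1}$$

*with an absolute constant $c>0$.*

**Proof:** We work in the coordinates of (3.3). All implied constants are absolute. Put

$$E=S^2-I,\qquad C=US+SV,\qquad R=U+V .$$

Then $f=q+f_3+f_4$, where

$$q=\operatorname{tr}\left[(E+C)^2\right]+2\operatorname{tr}EUV,\qquad f_3=2\operatorname{tr}S(UVU+VUV),\qquad f_4=\operatorname{tr}\left[(UV)^2\right].$$

Substituting $R=U+V$ verifies that

$$f_3=2\operatorname{tr}S\,(RVU+VUR-VRU). \tag{4.2}$$

Since $\|S\|_2\le4/3$, we get $|f_3|\le4\|R\|\|D\|^2\le2s^2$. Also $|f_4|\le s^2$. Therefore

$$f(D)\le m(D)-s(D)^2\quad\text{for all }D. \tag{4.3}$$

From now on $D$ is the minimizer of $m$ and $s=s(D)$. In particular, $m(D)\le m(0)=\delta^2$.

We first bound $D$. The skew part of $E+C$ is half the commutator of $U-V$ and $S-I$, so its norm is at most $\sqrt2\,\delta\|D\|$. Hence

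$$q(D)\ge-(2\delta^2+\delta)\|D\|^2\ge-2\delta\|D\|^2 .$$

It follows that $4\|D\|^4\le\delta^2+2\delta\|D\|^2$, and so $\|D\|^2\le\delta\le1/4$. The eigenvalues of $S$ are at least $\sqrt3/2$, so the new pair is positive definite. Thus $f(D)=\delta_+^2$, and (4.3) gives

$$\delta^2-\delta_+^2\ge s^2. \tag{4.4}$$

It remains to bound $s$ from below. Let $W_+$ be the matrix (3.1) of the new pair and let $G_+=W_+^{1/2}$. If $W_+p=wp$ with $p\ne0$, then

$$w^2=\frac{p^T(S+U)p}{p^T(S+V)p}.$$

Consequently $\|G_+^{\pm1}-I\|_2=O(\|D\|)$.

Let $D'=(U',V')\in\mathcal L_G$ be the Newton direction with $\sigma=1$ at the new pair, and put $R'=U'+V'$. After scaling by $G_+$, the members of $D'$ add up to $S_+^{-1}-S_+$, where $S_+$ is the new balanced point. This matrix has norm at most $2\delta_+$. Theorem 2.1(c) gives $\|D'_{G_+}\|\le2\sqrt\chi\,\delta_+$. Undoing the scaling, we obtain

$$\|D'\|=O(\sqrt\chi\,\delta_+),\qquad\|R'\|=O\left(\delta_++\|D\|\sqrt\chi\,\delta_+\right). \tag{4.5}$$

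The derivative of $f$ at $D$ along $D'$ can be computed in the coordinates given by $G_+$. It equals

$$2\operatorname{tr}\left[(S_+^2-I)S_+(S_+^{-1}-S_+)\right]=-2\delta_+^2 .$$

The derivative of $m$ at $D$ along $D'$ is zero. Now $f-m=f_3+f_4-4\|R\|^2-4\|D\|^4$. Differentiating this difference, with $f_3$ in the form (4.2), we find

$$\delta_+^2=O\left((\|R\|+\|D\|^2)\,(\|R'\|+\|D\|\|D'\|)\right).$$

By (4.5) and the inequalities $\|R\|\le s$ and $\|D\|^2\le s$, this yields

$$\delta_+=O\left(s+\sqrt\chi\,s^{3/2}\right).$$

So $s^2\ge c\min\{\delta_+^2,(\delta_+^2/\chi)^{2/3}\}$, and (4.1) follows from (4.4). □

**Proof of Theorem 4.1:** All directions lie in $\mathcal L$, so the linear equation is preserved. Suppose that $\delta(z_k,\mu_k)\le1/8$. If $\omega_k=0$, letting $\alpha\to1$ in Lemma 3.1(i) shows that the returned pair is a solution.

Otherwise Step (3) produces a positive definite $z$ with $\delta(z,\mu_{k+1})\le1/4$. In its first case this follows from (3.4) and Lemma 3.1(i). In its second case,

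$$\delta(z_k,(1-\gamma)\mu_k)\le\frac{1/8+\gamma\sqrt n}{1-\gamma}\le\frac14 .$$

A correction is at least as good as a regularized step, so it also satisfies (4.1). Bringing $\delta^2$ from at most $a$ to at most $a/2$ therefore takes $O(1+a^{1/3}\chi^{2/3})$ corrections. Summing over $a=2^{-4},2^{-5},\dots$, we see that Step (4) ends after

$$O\left(\chi^{2/3}+\log(1/\tau_{k+1})\right)$$

corrections. By the choice of the tolerances, the first $k$ iterations take $O(k\chi^{2/3}+\log^2k)=O(k\chi^{2/3})$ steps.

Finally, $\mu_k\le(1-\gamma)^k\mu_0$ and

$$\tfrac78n\mu_k\le\langle X_k,Y_k\rangle\le\tfrac98n\mu_k. \tag{4.6}$$

This gives the bound on the number of steps and shows that limit points are solutions. Theorem 2.1(d), applied to $z_k$ and $z_0$, shows that the iterates are bounded. □

For a well posed problem the starting point can be written down. Normalize $\|T\|=1$, choose $\zeta>0$ with $\zeta\ge\|H\|$, and put $R_0=T(\zeta I,2\zeta I)-H$. Append $n$ blocks of order one, with complementary variables $a,b\in\mathbf R^n$. With $e=(1,\dots,1)^T$, use the linear equations

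$$T(X,Y)-\frac{e^Ta}{n\zeta}R_0=H,\qquad b-a=\zeta e. \tag{4.7}$$

The point $X=\zeta I$, $Y=2\zeta I$, $a=\zeta e$, $b=2\zeta e$ is feasible for (4.7), and it has $\delta=0$ for $\mu_0=2\zeta^2$.

**Corollary 4.1** *Let $(M,N)$ be well posed with condition number $\Gamma$, and let $0<\epsilon\le1/2$. Applied to (4.7) from this point, Algorithm 1 finds a pair within distance $\epsilon\zeta$ of the solution of (1.1) in*

$$O\left(\sqrt n\,\Gamma^{4/3}\log(n\Gamma/\epsilon)\right)$$

*steps.*

**Proof:** The map $B:a\mapsto(e^Ta/n\zeta)R_0$ has norm at most 4. For an arbitrary right-hand side $(H',h)$ in (4.7), complementarity forces $a=h_-$ and $b=h_+$. Then $(X,Y)$ must be the solution of (1.1) for $H'+Ba$. The enlarged problem is therefore well posed with condition number $O(\Gamma)$. By Theorem 2.2, its handicap is $O(\Gamma^2)$.

For $h=\zeta e$ we have $a=0$, so the solution $z^*$ of the enlarged problem contains that of (1.1). By (2.1), Lemma 2.1 and (4.6), all applied to the enlarged problem,

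$$\|z_k-z^*\|^2=O\left(\Gamma^2\psi(z_k-z^*)\right)=O(\Gamma^2n\mu_k).$$

The claim now follows from Theorem 4.1. □

## 5 Superlinear Convergence

A solution $(X^*,Y^*)$ is *strictly complementary* if $X^*+Y^*\succ0$.

**Theorem 5.1** *Suppose that the handicap is finite, that (1.1) has a strictly complementary solution, and that Algorithm 1 does not terminate. Then*

$$\lim_{k\to\infty}\frac{\langle X_{k+1},Y_{k+1}\rangle}{\langle X_k,Y_k\rangle}=0,$$

*and $\{z_k\}$ converges to a strictly complementary solution with R-order at least $6/5$. For all large $k$, Step (4) makes exactly one correction.*

As in [19], the solution need not be unique and the Jacobian there may be singular. Convergence of the iterates and strict complementarity of their limit, which are hypotheses in [19], are conclusions here. For semidefinite programming, superlinear convergence in a shrinking neighborhood was proved by Luo, Sturm and Zhang [10]. Rescaling along the optimal partition is a standard device in that setting; see also [6]. It applies to our class because Theorem 2.1(a) is preserved by scalings and by limits.

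Put $t_k=\sqrt{\mu_k}$ and $r_k=\delta(z_k,\mu_k)+t_k$. The choice of the tolerances gives $\liminf r_k=0$. Implied constants in this section may depend on the problem and on the starting point.

**Lemma 5.1** *In the setting of Theorem 5.1, there is a strictly complementary solution $\hat z$ such that $\|z_k-\hat z\|=O(r_k)$ and $\omega_k=O(r_k)$.*

**Proof:** Let $z^*=(X^*,Y^*)$ be a strictly complementary solution. Let $\Pi$ and $\Pi'=I-\Pi$ be the orthogonal projections onto the ranges of $X^*$ and $Y^*$. For real $t\ne0$ define

$$G_t=\Pi+t\Pi',\qquad\Phi_t(U,V)=\left(G_t^{-1}UG_t^{-1},\ t^{-2}G_tVG_t\right).$$

The map $\Phi_t$ fixes $z^*$. It equals $1/|t|$ times the action of the scaling $|t|^{-1/2}G_t$. Hence $\mathcal L_t=\Phi_t\mathcal L$ satisfies the conditions of Theorem 2.1, and we may write

$$\mathcal L_t=\{(P_tR,\ R-P_tR):R\in\mathbf S\},\qquad\|P_t\|\le\sqrt\chi .$$

By Cramer's rule, $P_t$ is rational in $t$. Being bounded, it has no pole at zero, so $P_t=P_0+O(|t|)$. The subspace $\mathcal L_0$ defined by $P_0$ satisfies Theorem 2.1(a) by continuity, and hence also (c).

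*The rescaled iterates.* Let $\tilde z_k=\Phi_{t_k}z_k$. Then $\tilde z_k-z^*\in\mathcal L_{t_k}$ and $\delta(\tilde z_k,1)=\delta(z_k,\mu_k)$. Theorem 2.1(d), applied to $z_k$ and $z^*$, gives

$$\operatorname{tr}\Pi'X_k+\operatorname{tr}\Pi Y_k=O(\mu_k).$$

Since $\{z_k\}$ is bounded, so is $\{\tilde z_k\}$. The eigenvalues of $\tilde X_k\tilde Y_k$ are at least $7/8$, so the $\tilde z_k$ lie in a compact set of positive definite pairs. On positive definite pairs define

$$\Psi(X,Y)=\left((I-P_0)(X-X^*)-P_0(Y-Y^*),\ \ Y-X^{-1}\right).$$

Then $\|\Psi(\tilde z_k)\|=O(r_k)$. Because $\liminf r_k=0$, the map $\Psi$ has a zero $\bar z=(\bar X,\bar Y)$.

This zero is unique. The difference $(U,V)=(X-X',X^{-1}-X'^{-1})$ of two zeros lies in $\mathcal L_0$, and $UV=2I-C-C^{-1}$ with $C=XX'^{-1}$. The matrix $C$ is diagonalizable with positive eigenvalues, so $\psi(U,V)=0$. Theorem 2.1(a) then gives $\operatorname{tr}UV\ge0$, which forces $C=I$.

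The derivative $\Psi'(\bar z)$ is nonsingular. An element of its kernel lies in $\mathcal L_0$ and has $U_G+V_G=0$ for $G=\bar X^{1/2}$, so it vanishes by Theorem 2.1(c). Uniqueness, nonsingularity and compactness together give

$$\|\tilde z_k-\bar z\|=O(r_k). \tag{5.1}$$

*The limit.* Let $J=\Pi-\Pi'$. The map $(U,V)\mapsto(JUJ,JVJ)$ fixes $z^*$ and takes $\mathcal L_t$ to $\mathcal L_{-t}$. It therefore preserves $\mathcal L_0$, and by uniqueness it fixes $\bar z$. Thus $\bar X$ and $\bar Y$ commute with $\Pi$.

Set $\hat z=(\Pi\bar X\Pi,\ \Pi'\bar Y\Pi')$. Since

$$\Phi_t^{-1}(X,Y)=\left(G_tXG_t,\ (t\Pi+\Pi')Y(t\Pi+\Pi')\right),$$

estimate (5.1) implies $\|z_k-\hat z\|=O(r_k)$. So $\hat z$ is a limit point of the iterates, and it is a strictly complementary solution. Every $\Phi_t$ fixes it.

*The predictor.* For a positive definite pair $\tilde z$, let $\tilde G$ be its positive definite balancing scaling and $\tilde S$ its balanced point. The function

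$$\Xi(\tilde z)=\tilde S-\hat X_{\tilde G}-\hat Y_{\tilde G}$$

is smooth. At $\bar z$ we have $\tilde G=\bar X^{1/2}$ and $\Xi(\bar z)=I-\Pi-\Pi'=0$. By (5.1), $\Xi(\tilde z_k)=O(r_k)$.

Now take $\tilde z=\tilde z_k$ and $G=t_k^{-1/2}G_{t_k}\tilde G$. Every pair $z$ satisfies $z_G=t_k(\Phi_{t_k}z)_{\tilde G}$. Hence $G$ balances $z_k$, and

$$\hat z_G=O(t_k),\qquad S-\hat X_G-\hat Y_G=O(t_kr_k).$$

The pair $z_k+\Delta z_k-\hat z$ lies in $\mathcal L$. By (3.2), its scaled members add up to $S-\hat X_G-\hat Y_G$. By Theorem 2.1(c), each of them is $O(t_kr_k)$. Therefore

$$\Delta X_G=-\hat Y_G+O(t_kr_k),\qquad\Delta Y_G=-\hat X_G+O(t_kr_k).$$

Since $\hat Y_G\hat X_G=0$ and $\{r_k\}$ is bounded, we conclude that $\omega_k=O(r_k)$. □

**Proof of Theorem 5.1:** Suppose that $r_k$ is sufficiently small. Lemma 5.1 and (3.4) give

$$1-\alpha_k\le8\,\omega_k^{2/5}=O(r_k^{2/5}). \tag{5.2}$$

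Step (3) then takes the predictor, and $t_{k+1}=t_k\sqrt{1-\alpha_k}=O(r_k^{6/5})$. By Lemma 3.1(i), the predicted point has $\delta=O(r_k^{3/5})$. By Lemma 3.1(ii), the first correction reduces this to $O(r_k^{6/5})$, and further corrections do not increase it. Thus

$$r_{k+1}=O(r_k^{6/5})$$

whenever $r_k$ is small enough.

Because $\liminf r_k=0$, the whole sequence $\{r_k\}$ tends to zero with Q-order at least $6/5$. Lemma 5.1 gives the assertion about $\{z_k\}$, and (5.2) and (4.6) give the assertion about the gap. Since $\tau_k\ge1/(8k)$, one correction eventually meets every tolerance. □

The theorem applies to (4.7) whenever the solution of the well posed problem (1.1) is strictly complementary.

## 6 Concluding Remarks

The angle condition of [19] leads to a semidefinite form of the $P_*(\kappa)$ class. In it, the positive parts of the products $u_iv_i$ are replaced by the numbers $\frac12(|\lambda_i|+\operatorname{Re}\lambda_i)$. The class contains the monotone, the Cartesian $P_*(\kappa)$ and the well posed problems. From a well-centered start, one algorithm solves all of them in a number of steps polynomial in $n$, κ and $\log(1/\epsilon)$. It converges superlinearly when a strictly complementary solution exists.

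Our bounds count steps in exact arithmetic and make no statement about bit complexity. Even for diagonal problems, the handicap can be exponentially large and deciding whether it is finite is coNP-complete; see [12]. We do not know whether the square-root dependence on κ obtained there extends to the whole class, or whether $O(\sqrt{n(1+\kappa)})$ steps per halving of the gap can be attained.

## References

[1] X. Chen and H. Qi. Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Math. Program.*, 106:177–201, 2006.

[2] C. B. Chua and P. Yi. A continuation method for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.*, 20:2560–2583, 2010.

[3] N. I. M. Gould, D. P. Robinson, and H. S. Thorne. On solving trust-region and other regularised subproblems in optimization. *Math. Program. Comput.*, 2:21–57, 2010.

[4] M. S. Gowda and Y. Song. On semidefinite linear complementarity problems. *Math. Program.*, 88:575–587, 2000.

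[5] M. S. Gowda, Y. Song, and G. Ravindran. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra Appl.*, 370:355–368, 2003.

[6] M. Halická. Analyticity of the central path at the boundary point in semidefinite programming. *European J. Oper. Res.*, 143:311–324, 2002.

[7] G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732, pages 233–243. Springer, 1979.

[8] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538. Springer, 1991.

[9] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

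[10] Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, 8:59–81, 1998.

[11] Z. Y. Luo and N. H. Xiu. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Sci. China Ser. A*, 52:1769–1784, 2009.

[12] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[13] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.*, 18:964–981, 1993.

[14] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[15] Yu. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

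[16] J.-S. Pang, D. Sun, and J. Sun. Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Math. Oper. Res.*, 28:39–63, 2003.

[17] H. Samelson, R. M. Thrall, and O. Wesler. A partition theorem for Euclidean $n$-space. *Proc. Amer. Math. Soc.*, 9:805–807, 1958.

[18] Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Math. Program.*, 80:195–211, 1998.

[19] Y. Zhang, R. A. Tapia, and F. Potra. On the superlinear convergence of interior point algorithms for a general class of problems. Technical Report CRPC-TR90111, Rice University, 1990.
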